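\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[in]{fullpage}
\usepackage[unicode,colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Smooth functions satisfying a Łojasiewicz inequality of any exponent have one minimizer or an unbounded set of them}
\author{Claude}
\date{Autonomous unpublished manuscript}
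\maketitle

\begin{abstract}
Criscitiello, Rebjock and Boumal, and independently Ben Nejma, showed that a $C^2$ Polyak-Łojasiewicz function with a bounded set of minimizers has exactly one minimizer. We extend this to every Łojasiewicz exponent, under a sharp regularity assumption. Let $p>1$ and let $f\in C^1(\R^n)$ satisfy $\norm{\nabla f}\geq c(f-\inf f)^{1-1/p}$. If $f$ has a Taylor expansion with remainder $o(\norm{h}^p)$ at each minimizer, and if the minimizers form a bounded set, then there is only one. The expansions need not be uniform, and the statement is false with $O$ in place of $o$. For $p=2$, twice differentiability at the minimizers thus replaces the $C^2$ assumption. For general $p$, the minimizers of such functions need not form a manifold. We prove instead that they carry a fundamental class modulo $2$, as real analytic sets do.
\end{abstract}

\section{Introduction}

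Let $f\in C^1(\R^n)$ be bounded below and let $p>1$ be a real number. We say that $f$ satisfies a \emph{Łojasiewicz inequality of order $p$} if, for some $c>0$,
\begin{equation}\label{Lp}
\norm{\nabla f}\geq c\,(f-\inf f)^{1-1/p}.
\end{equation}
The case $p=2$ is the Polyak-Łojasiewicz (PŁ) inequality, a common substitute for strong convexity in proofs of linear convergence \cite{Polyak,KNS}. Larger values of $p$ allow degenerate minima and lead to polynomial rates. They cannot be avoided in general: an analytic function always satisfies \eqref{Lp} near a minimizer for some $p$ \cite{Loj}, but $x\mapsto x^4$ already requires $p\geq4$. We refer to \cite{Kurdyka,BDLM} for more general inequalities of this kind.

Inequality \eqref{Lp} alone leaves much freedom to the set of minimizers. For every nonempty compact convex set $F$, it is satisfied by the $C^1$ function
$$x\longmapsto \dist(x,F)^p.$$
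Smoothness alone leaves even more freedom, since every closed set is the zero set of a nonnegative $C^\infty$ function. For $p=2$, however, the two assumptions together are rigid: if $f$ is $C^2$ and PŁ and $\argmin(f)$ is bounded, then $\argmin(f)$ is a point \cite{CRB,BN}. We show that this rigidity holds for every $p$, and we determine how much smoothness it takes.

Our regularity assumption is pointwise. We say that $f$ has a \emph{Taylor expansion of order $p$ at $x$} if there is a polynomial $P$ such that
$$f(x+h)=P(h)+o(\norm{h}^p)\qquad\text{as }h\to0.$$
Nothing is required of the way $P$ or the remainder depends on $x$.

\section{Main result}

Our main theorem says that uniqueness holds as soon as the order of the expansion reaches the order of the inequality.

\begin{theorem}\label{main}
Let $p>1$ and let $f\in C^1(\R^n)$ satisfy a Łojasiewicz inequality of order $p$. Suppose that $f$ has a Taylor expansion of order $p$ at each of its minimizers. If $\argmin(f)$ is bounded, then $f$ has exactly one minimizer.
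\end{theorem}

In particular, the conclusion holds for $C^\infty$ functions whatever the value of $p$.

\begin{remark}
The case $p=2$, $f\in C^2$ is the theorem of Criscitiello, Rebjock and Boumal \cite{CRB} and of Ben Nejma \cite{BN}. Boumal, Criscitiello and Rebjock \cite{BCR} have since obtained a global normal form for $C^\infty$ PŁ functions. Sontag \cite{Sontag} extended it to inequalities that are weaker away from the minimum value but still of order $2$ near it. For general $p$, Thoma, Shen and He \cite{TSH} proved that a bounded set of minimizers is connected. It is in fact contractible, by a deformation argument that goes back to Łojasiewicz and Kurdyka \cite{Loj,Kurdyka}; see also \cite{CG}.
\end{remark}

\begin{remark}
Theorem \ref{main} improves on \cite{CRB,BN} even for $p=2$, where it applies to every $C^1$ PŁ function that is twice differentiable at its minimizers. Unlike in the $C^2$ case, such a function need not be convex near its minimizer. An example is given on $\R$ by $f(0)=f'(0)=0$ and
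$$f'(x)=2x+\frac{x^2\sin(x^{-2})}{1+x^2}\qquad(x\neq0).$$
It is PŁ because $\frac32\leq f'(x)/x\leq\frac52$. Its second derivative exists everywhere and is unbounded below near $0$.
\end{remark}

\begin{remark}
The arguments of \cite{CRB,BN,BCR,Sontag} rest on the fact that the minimizers of a $C^2$ PŁ function form a manifold \cite{RB}. This fails for larger $p$. The polynomial $f(x,y)=x^2y^2$ satisfies $\norm{\nabla f}\geq2\sqrt2\,f^{3/4}$, and it vanishes on a cross. The same example shows that one cannot reduce to $p=2$ by passing to $f^{2/p}$, which loses the smoothness.
\end{remark}

What survives of the manifold structure is the fundamental class, and its existence needs only local assumptions. Let $\Omega\subseteq\R^n$ be open and let $f\in C^1(\Omega)$ be nonnegative. Call a zero $x$ of $f$ \emph{admissible} if there are $p>1$ and $c>0$, both allowed to depend on $x$, such that $\norm{\nabla f}\geq cf^{1-1/p}$ near $x$ and $f$ has a Taylor expansion of order $p$ at $x$. Throughout the paper, $\dim$ is the topological dimension and $H_k$ is Borel--Moore homology with coefficients in $\FF=\mathbb{Z}/2\mathbb{Z}$. Its properties are recalled in Section \ref{basic}.

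\begin{theorem}\label{class}
Let $f\in C^1(\Omega)$ be nonnegative. Suppose that $K=f^{-1}(0)$ is nonempty and that all its points are admissible. Then $H_{\dim K}(K)\neq0$.
\end{theorem}

\begin{remark}
For analytic $f$, every zero is admissible, and Theorem \ref{class} is a classical result of Borel and Haefliger \cite{BH}; see also Sullivan \cite{Sullivan}. The analytic case of Theorem \ref{main} therefore follows from known results. From that theory we borrow the principle that complex conjugation controls real counts modulo $2$. Our functions have no complexification and we have no stratification of $K$, so we apply the principle to Taylor polynomials, one point at a time. We then pass from points to open sets by Baire's theorem, a device also used in the study of homology manifolds \cite[Chapter V]{Bredon}.
\end{remark}

As a consequence of Theorem \ref{main}, we obtain the exact threshold in the usual smoothness classes.

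\begin{theorem}\label{threshold}
Fix $n\geq1$, $p>1$, an integer $k\geq1$ and $\gamma\in(0,1]$. Consider the assertion: if $f$ satisfies \eqref{Lp} and $\argmin(f)$ is bounded, then $f$ has a unique minimizer.
\begin{enumerate}
\item It holds for all $f\in C^k(\R^n)$ if and only if $k\geq p$.
\item It holds for all $f\in C^{k,\gamma}_{loc}(\R^n)$ if and only if $k+\gamma>p$.
\end{enumerate}
\end{theorem}

Outside the analytic setting, we know of no earlier uniqueness theorem of this kind for $p>2$. In Section \ref{additional} we also relax the global inequality. For instance, a coercive $C^\infty$ function with no critical points other than its minimizers has a unique minimizer, provided it satisfies some Łojasiewicz inequality near each of them.

\section{Outline of Proof of Theorems \ref{main} and \ref{class}}

We normalize $\inf f=0$ and write $K=f^{-1}(0)$. Open balls are denoted by $B(x,r)$. The proof uses three lemmas. The first is standard, and it is the only one that needs a global inequality.

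\begin{lemma}\label{contractible}
Under the assumptions of Theorem \ref{main}, $K$ is nonempty and contractible.
\end{lemma}

For the other two, we work under the assumptions of Theorem \ref{class}. Say that a linear map $\lambda:\R^n\to\R^k$ is \emph{adapted} at $x\in K$ if, for some integer $M\geq1$,
\begin{equation}\label{cone}
\norm{z-x}\leq M\norm{\lambda(z-x)}\qquad\text{for all }z\in K\cap B(x,1/M).
\end{equation}
Let $d(x)\leq n$ be the least $k$ for which such a map exists, and let $d=\max_{x\in K}d(x)$. If $d=0$, then $K$ is discrete and Theorem \ref{class} is clear. We therefore assume $d\geq1$.

Being adapted at $x$ is an open condition on $\lambda$, and it is preserved by appending coordinates to $\lambda$. Hence we can choose, for each $x\in K$, a surjective map $\lambda_x:\R^n\to\R^d$ with rational matrix and an integer $M_x$ that satisfy \eqref{cone}. For an open set $D\subseteq\R^d$, put
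$$W_x(D)=K\cap B(x,1/M_x)\cap\lambda_x^{-1}(D).$$

These choices show that
\begin{equation}\label{dimK}
\dim K\leq d.
\end{equation}
Indeed, $K$ is a countable union of relatively compact subsets, each having a constant value $(\lambda,M)$ of $(\lambda_x,M_x)$ and diameter less than $1/M$. Any two points $y,z$ in the closure of such a subset satisfy $\norm{z-y}\leq M\norm{\lambda(z-y)}$, so this closure embeds in $\R^d$. The countable sum theorem \cite[Chapter III]{HW} now gives \eqref{dimK}.

A \emph{cycle} on an open set $U\subseteq K$ is an element of $H_d(U)$. A cycle $\mu$ on $U$ is \emph{full} if
$$\mu|_O\neq0\quad\text{for every open set }O\subseteq U\text{ with }H_d(O)\neq0.$$
The model is the sum of all top-dimensional simplices of a polyhedron, when this sum has no boundary. If $\lambda:U\to D$ is a proper map to an open ball of $\R^d$, the \emph{degree} of $\mu$ is $\lambda_*\mu\in H_d(D)=\FF$.

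The next lemma says that the number of sheets of $K$ near $x$ has the same parity in every generic direction. This is what goes wrong at the endpoint of a segment.

\begin{lemma}\label{parity}
\begin{enumerate}
\item For each $x\in K$, there are $m_x\in\FF$ and a rational number $r_x>0$ with the following property. If $v\in\R^d$ and $r=\norm{v-\lambda_xx}$ lies in $(0,r_x)$, then $B(v,r/2)$ contains an open ball $D$ such that $\lambda_x:W_x(D)\to D$ is proper and every full cycle on $W_x(D)$ has degree $m_x$.
\item Some open subset of $K$ carries a nonzero cycle.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{gluing}
$K$ carries a unique full cycle.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{class} and \ref{main}]
The full cycle of Lemma \ref{gluing} is nonzero by the second part of Lemma \ref{parity}. Thus $H_d(K)\neq0$, which together with \eqref{dimK} forces $\dim K=d$. This proves Theorem \ref{class}.

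In the setting of Theorem \ref{main}, all minimizers are admissible, and $K$ is compact and contractible by Lemma \ref{contractible}. So $H_k(K)=0$ for $k\geq1$, and Theorem \ref{class} gives $\dim K=0$. A nonempty connected set of dimension $0$ is a point.
\end{proof}

\section{Proof of the lemmas}

\subsection{A few facts about homology and descent flows}\label{basic}

All spaces below are locally compact subsets of Euclidean spaces. The group $H_k(X)$ is the dual of the compactly supported \v{C}ech cohomology group $H^k_c(X;\FF)$. For a compact manifold with boundary, it is the usual homology group. The next three facts are standard; see \cite[Chapters II and V]{Bredon}.

\begin{fact}\label{functorial}
Classes can be restricted to open subsets and pushed forward by proper maps. The two operations commute, and properly homotopic maps have the same pushforward. For $Y$ closed in $X$, there is a natural exact sequence
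$$\cdots\to H_k(Y)\to H_k(X)\to H_k(X\setminus Y)\xrightarrow{\ \partial\ }H_{k-1}(Y)\to\cdots.$$
For a compact pair $(X,Y)$, the group $H_k(X\setminus Y)$ is the \v{C}ech homology of the pair. A map of compact pairs $\phi:(X,Y)\to(X',Y')$ acts on it by restriction to $\phi^{-1}(X'\setminus Y')$ followed by pushforward. Homotopic maps of pairs act in the same way.
\end{fact}

\begin{fact}\label{sheaf}
If $\dim X\leq d$, then $H_k(U)=0$ for all $k>d$ and all open $U\subseteq X$, and $U\mapsto H_d(U)$ is a sheaf on $X$. In particular, a class $\xi\in H_d(U)$ has a support $S$, which is closed in $U$, and $\xi$ is the image of a class in $H_d(S)$.
\end{fact}

\begin{fact}\label{product}
For $V$ open in $\R^d$, the group $H_d(V)$ is the space of locally constant functions $V\to\FF$. If $D\subseteq\R^d$ is an open ball and $F$ is a compact manifold with boundary, then $H_{k}(D\times F)\cong H_{k-d}(F)$. This isomorphism is natural in $F$ and compatible with restriction to smaller balls.
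\end{fact}

We also need a quantitative form of the retraction of Łojasiewicz and Kurdyka \cite{Loj,Kurdyka}. Since $\nabla f$ is merely continuous, we include a proof, using the classical device of a pseudo-gradient field.

\begin{prop}\label{flow}
Let $f\in C^1(\Omega)$ be nonnegative, with zero set $K$. Suppose that $\norm{\nabla f}\geq\alpha(f)$ on $\Omega\setminus K$, where $\alpha:(0,\infty)\to(0,\infty)$ is continuous and $\Psi(s)=2\int_0^s d\tau/\alpha(\tau)$ is finite. Let
$$\Omega'=\{z\in\Omega:\Psi(f(z))<\dist(z,\R^n\setminus\Omega)\},$$
an open set containing $K$. Then there is a continuous map $h:[0,1]\times\Omega'\to\Omega$ such that
$$h_0(z)=z,\qquad f(h_t(z))=(1-t)f(z),\qquad \norm{h_t(z)-z}\leq\Psi(f(z)).$$
\end{prop}

\begin{proof}
A partition of unity gives a smooth vector field $Y$ on $\Omega\setminus K$ with $\norm{Y}\leq1$ and $\langle Y,\nabla f\rangle\leq-\frac12\norm{\nabla f}$. Let $y:[0,\tau_*)\to\Omega\setminus K$ be its maximal trajectory from a point $z\in\Omega'\setminus K$. The derivative of $\Psi(f(y(\tau)))$ is at most $-1$. Therefore
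$$\norm{y(\tau')-y(\tau)}\leq\tau'-\tau\leq\Psi(f(y(\tau)))\qquad(0\leq\tau\leq\tau'<\tau_*).$$
So $\tau_*$ is finite and $y$ has a limit within distance $\Psi(f(z))$ of $z$. This limit lies in $\Omega$, and by maximality it lies in $K$.

Let $h_t(z)$ be the point of the closed trajectory at which $f=(1-t)f(z)$, and let $h_t(z)=z$ for $z\in K$. By the implicit function theorem, $h$ is continuous on $[0,1)\times(\Omega'\setminus K)$. The estimate above reads $\norm{h_{t'}(z)-h_t(z)}\leq\Psi((1-t)f(z))$ for $t\leq t'\leq1$. It gives the stated bound, as well as continuity at $t=1$ and at the points of $K$.
\end{proof}

For $\alpha(s)=cs^{1-1/p}$, we have $\Psi(s)=Cs^{1/p}$ with $C=2p/c$.

\subsection{Proof of Lemma \ref{contractible}}

Apply Proposition \ref{flow} with $\Omega=\Omega'=\R^n$. The map $h$ is a strong deformation retraction of $\R^n$ onto $K$. \qed

\subsection{Proof of Lemma \ref{parity}}

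Fix $x\in K$ and translate it to the origin. Write $\lambda=\lambda_x$ and $M=M_x$, and let $p$ and $c$ be given by the admissibility of $x$. We use linear coordinates $z=(w,u)\in\R^d\times\R^e$, where $e=n-d$, $w=\lambda z$, and $u$ is the orthogonal projection of $z$ on $\ker\lambda\cong\R^e$. We keep the original norm on $\R^n$. By \eqref{cone},
\begin{equation}\label{cone2}
K\cap B(0,1/M)\subseteq\{\norm{u}\leq M\norm{w}\}.
\end{equation}
The case $e=0$ is allowed. The space $\R^e$ is then a point, which counts as a nondegenerate critical point of any function on it.

We will compare $K$ with a sublevel set of a Taylor polynomial, and count critical points of that polynomial on the fibers of $\lambda$. The first step puts the polynomial in general position.

\begin{prop}\label{generic}
There are a real polynomial $P$ with $f(z)=P(z)+o(\norm{z}^p)$ and a nonzero polynomial $\Delta$ on $\CC^d$ with the following properties. The projection of
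$$\mathcal{C}=\{(w,u)\in\CC^d\times\CC^e:\partial_uP(w,u)=0\}$$
to $\CC^d$ is proper. Over $\{\Delta\neq0\}$, it is a finite holomorphic covering, and $\det\partial_u^2P\neq0$ at every point of $\mathcal{C}$ above this set.
\end{prop}

\begin{proof}
Start from any real polynomial $P_0$ with $f=P_0+o(\norm{z}^p)$. Choose an integer $q>\max(p,\deg P_0)$ and, for $a\in\R^e$, set
$$P(w,u)=P_0(w,u)+\sum_{i=1}^eu_i^q+w_1^q\sum_{i=1}^ea_iu_i.$$
The added terms are $o(\norm{z}^p)$. The equations of $\mathcal{C}$ express each $u_i^{q-1}$ as a polynomial of degree at most $q-2$ in $u$, with coefficients in $\CC[w]$. Hence the coordinate ring of $\mathcal{C}$ is a finite $\CC[w]$-module. The projection $\mathcal{C}\to\CC^d$ is thus a finite morphism, so it is proper and maps algebraic sets to algebraic sets.

Let $w^*=(1,0,\dots,0)$. Then $\partial_uP(w^*,u)=\Phi(u)+a$, where the polynomial map $\Phi:\CC^e\to\CC^e$ does not depend on $a$. The critical values of $\Phi$ lie in a proper algebraic subset of $\CC^e$, which cannot contain $\R^e$. Choose $a\in\R^e$ such that $-a$ is a regular value of $\Phi$. The projection of $\mathcal{C}\cap\{\det\partial_u^2P=0\}$ is then an algebraic set missing $w^*$, so it lies in the zero set of a nonzero polynomial $\Delta$. Over $\{\Delta\neq0\}$, the projection of $\mathcal{C}$ is a proper local biholomorphism, hence a finite covering.
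\end{proof}

We now define $m_x$. Let $\nu$ be the number of sheets of this covering and let $L=\nu!$. Let $\Delta_0$ be the nonzero homogeneous part of $\Delta$ of lowest degree. The open set $Z=\{\Delta_0\neq0\}\subseteq\CC^d$ is connected.

Let $\mathbb{B}$ be an open ball of $\CC^d$ whose closure lies in $Z$. For $w\in\mathbb{B}$ and $t$ in a small punctured disc of $\CC$, we have $\Delta(tw)\neq0$. Pull the covering back by $(w,t)\mapsto tw$. Its monodromy is generated by one permutation of $\nu$ letters, so the substitution $t=s^L$ makes it trivial. We obtain holomorphic maps
$$U_1(w,s),\dots,U_\nu(w,s)\in\CC^e\qquad(w\in\mathbb{B},\ 0<|s|<s_0),$$
unique up to order, which list without repetition the complex critical points of $P(s^Lw,\cdot)$. They are bounded by properness, so they extend holomorphically to $s=0$. So do the critical values $g_j(w,s)=P(s^Lw,U_j(w,s))$.

Expand $U_j$ and $g_j$ in powers of $s$. Let $\operatorname{ord}U_j$ and $\operatorname{ord}g_j$ be the lowest exponents whose coefficients are not identically zero on $\mathbb{B}$, with $\operatorname{ord}0=\infty$. We refer to these as the leading coefficients. Call the index $j$ \emph{low} if
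$$\operatorname{ord}U_j\geq L\qquad\text{and}\qquad\operatorname{ord}g_j>pL.$$
By the identity theorem, the number of low indices does not change when $\mathbb{B}$ is replaced by a ball contained in it. Since $Z$ is connected, this number is independent of $\mathbb{B}$. We define $m_x\in\FF$ to be its parity.

Let $G$ be the set of points of $\R^d$ that lie in such a ball $\mathbb{B}$ and at which no leading coefficient of a nonzero $U_j$ or $g_j$ vanishes. A nonzero holomorphic function on a ball cannot vanish on a nonempty open subset of $\R^d$. Hence $G$ is open and dense in $\R^d$.

Fix $w_0\in G$ and a corresponding ball $\mathbb{B}$. Take any $\sigma>0$ so small that the closed real ball $A=\overline{B(w_0,2\sigma)}$ lies in $\mathbb{B}$ and no leading coefficient vanishes on $A$. Let $h$ be given by Proposition \ref{flow}, applied on a ball around $0$ where $\norm{\nabla f}\geq cf^{1-1/p}$. For $r>0$, rescale by setting
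$$K_r=r^{-1}K,\qquad f_r(z)=r^{-p}f(rz),\qquad P_r(z)=r^{-p}P(rz),\qquad h^r_t(z)=r^{-1}h_t(rz).$$
On any bounded set, these maps are defined for small $r$, and
\begin{equation}\label{scaled}
\sup|f_r-P_r|\xrightarrow[r\to0]{}0,\qquad f_r(h^r_t(z))=(1-t)f_r(z),\qquad\norm{h^r_t(z)-z}\leq Cf_r(z)^{1/p},
\end{equation}
with $C$ independent of $r$. This is where we use that the expansion and the inequality have the same order.

\begin{prop}\label{model}
There are $R>M\max_{w\in A}\norm{w}$ and $\varepsilon>0$ such that, for all small $r>0$, the sets
$$T=A\times\{u\in\R^e:\norm{u}\leq R\},\qquad X=T\cap\{P_r\leq\varepsilon\},\qquad \widehat X=T\cap\{P_r\leq3\varepsilon\}$$
have the following properties.
\begin{enumerate}
\item $K_r\cap T\subseteq X$. If $z\in X$ and $\norm{\lambda z-w_0}\leq\sigma$, then $h^r_t(z)\in\widehat X$ and $\norm{\lambda h^r_t(z)-\lambda z}<\sigma/2$ for all $t\in[0,1]$.
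\item $\widehat X$ deformation retracts onto $X$ along the fibers of $\lambda$. The map $\lambda:X\to A$ is a trivial bundle, whose fiber $F$ is a compact manifold with boundary, possibly empty.
\item The Euler characteristic $\chi(F)$ equals $m_x$ modulo $2$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $r=s^L$ with $s>0$. For $w\in A$, the complex critical points of $P_r(w,\cdot)$ are the points $s^{-L}U_j(w,s)$, with values $s^{-pL}g_j(w,s)$. Uniformly on $A$, the quantities $\norm{U_j}$ and $|g_j|$ are comparable to $s^{\operatorname{ord}U_j}$ and $s^{\operatorname{ord}g_j}$ as $s\to0$. We can therefore fix $R>M\max_A\norm{w}$ and $\varepsilon_0>0$ such that, for small $r$ and all $w\in A$:
\begin{itemize}
\item[(a)] the critical points with low index satisfy $\norm{u}<R$, and their values tend to $0$ uniformly as $r\to0$;
\item[(b)] every other complex critical point satisfies $\norm{u}>R$ or $|P_r(w,u)|\geq\varepsilon_0$.
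\end{itemize}

The compact set $\Gamma=A\times\{\norm{u}=R\}$ is disjoint from the closed cone in \eqref{cone2}. Choose $\eta>0$ smaller than the distance between them and such that $\norm{\lambda}\eta<\sigma/2$. Then choose $\varepsilon>0$ with $3\varepsilon<\varepsilon_0$ and $C(4\varepsilon)^{1/p}\leq\eta$. Let $r$ be so small that $|f_r-P_r|\leq\varepsilon$ on $T$, that the values in (a) have modulus less than $\varepsilon$, and that $r(\max_T\norm{z}+\eta)<1/M$. Then
\begin{equation}\label{sandwich}
K_r\cap T\subseteq X\subseteq T\cap\{f_r\leq2\varepsilon\}\subseteq\widehat X\subseteq\{f_r\leq4\varepsilon\}.
\end{equation}
By \eqref{scaled}, $h^r_t$ moves each $z\in\widehat X$ by at most $\eta$. The endpoint $h^r_1(z)\in K_r$ lies in the cone, by \eqref{cone2}. Hence $\widehat X\cap\Gamma=\emptyset$.

Let $z\in X$ with $\norm{\lambda z-w_0}\leq\sigma$. The projection of the path $h^r_t(z)$ moves by less than $\sigma/2$, so it stays in the interior of $A$. Along the path we have $f_r\leq2\varepsilon$. As long as the path is in $T$, it is therefore in $\widehat X$ and avoids $\Gamma$. So it never reaches $\partial T$, which proves the first assertion.

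By (a) and (b), $\partial_uP_r$ does not vanish on $T\cap\{\varepsilon\leq P_r\leq3\varepsilon\}$, and this set avoids $\Gamma$. The flow of $-\partial_uP_r/\norm{\partial_uP_r}^2$ in the variable $u$ thus retracts $\widehat X$ onto $X$. Moreover, $\lambda$ is proper on $X$, and it is a submersion on both $X$ and $T\cap\{P_r=\varepsilon\}$. By compactness, this remains true if $A$ is replaced by a slightly larger open ball. Ehresmann's fibration theorem for manifolds with boundary gives the second assertion, with
$$F=\{u\in\R^e:\norm{u}\leq R,\ P_r(w_0,u)\leq\varepsilon\}.$$

The function $P_r(w_0,\cdot)$ is a Morse function on $F$, because $\Delta(rw_0)\neq0$, and $\partial F$ is its regular level set at height $\varepsilon$. So $\chi(F)$ has the parity of the number of critical points in $F$. Since $f_r\geq0$, we have $|P_r(w_0,\cdot)|\leq\varepsilon$ on $F$. The critical points in $F$ are therefore exactly the real critical points with low index. Now the critical points with low index are the complex critical points with $\norm{u}\leq R$ and $|P_r(w_0,u)|<\varepsilon_0$. This set is invariant under complex conjugation, so its nonreal elements come in pairs. The third assertion follows.
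\end{proof}

Next we transfer this count from $X$ to $K$. The dimension bound \eqref{dimK} will force each component of $F$ to be acyclic, so that $\chi(F)$ counts sheets.

\begin{prop}\label{sheets}
For all small $r>0$, the ball $D=B(rw_0,r\sigma)$ has the following properties. The map $\lambda:W_x(D)\to D$ is proper, and every full cycle on $W_x(D)$ has degree $m_x$. If $W_x(D)$ is nonempty, then one of its open subsets carries a nonzero cycle.
\end{prop}

\begin{proof}
Let $B=B(w_0,\sigma)$ and $B'=B(w_0,\sigma/2)$. For $Y\subseteq T$ and $E\subseteq\R^d$, write $Y_E=Y\cap\lambda^{-1}(E)$. For small $r$, we have $rT\subseteq\Omega\cap B(0,1/M)$. Then $K_r\cap T$ is compact, and \eqref{cone2} gives
$$r^{-1}W_x(D)=(K_r\cap T)_B.$$
This proves properness, and it allows us to work with the rescaled set.

Let $F^1,\dots,F^\ell$ be the components of $F$. Let $X^j\cong A\times F^j$ and $\widehat X^j\supseteq X^j$ be the corresponding components of $X$ and $\widehat X$. The sets $K^j=K_r\cap X^j=K_r\cap\widehat X^j$ partition $K_r\cap T$ into relatively open and closed subsets. By the first part of Proposition \ref{model}, $h^r_1$ is a map of compact pairs
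$$\big(X^j_{\overline B},\,X^j_{\partial B}\big)\longrightarrow\big(K^j,\,K^j_{A\setminus B'}\big).$$
It fixes $K^j_{\overline B}$ pointwise, and as a map into $(\widehat X^j,\widehat X^j_{A\setminus B'})$ it is homotopic to the inclusion. Let $\pi$ be the map it induces in homology, and consider
$$H_k(K^j_B)\xrightarrow{\ i\ }H_k(X^j_B)\xrightarrow{\ \pi\ }H_k(K^j_{B'})\xrightarrow{\ i'\ }H_k(\widehat X^j_{B'}),$$
where $i$ and $i'$ come from inclusions. By Fact \ref{functorial}, $\pi i$ is the restriction map, and $i'\pi$ is restriction to $X^j_{B'}$ followed by inclusion into $\widehat X^j_{B'}$. The latter composite is an isomorphism, by Fact \ref{product} and the second part of Proposition \ref{model}. Hence $\pi$ is an injection
$$H_{k-d}(F^j)\cong H_k(X^j_B)\hookrightarrow H_k(K^j_{B'}).$$

For $k>d$, the target vanishes by \eqref{dimK}. So $F^j$ has no homology in positive degrees, and $\chi(F^j)=1$. Therefore $\ell=\chi(F)$, which equals $m_x$ modulo $2$.

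For $k=d$, we get $H_d(K^j_{B'})\neq0$. This proves the last assertion, since $\ell\geq1$ when $W_x(D)$ is nonempty. It also shows that a full cycle $\mu$ on $(K_r\cap T)_B$ has nonzero restriction to each $K^j_{B'}$. This restriction is $\pi i(\mu|_{K^j_B})$. So $i(\mu|_{K^j_B})$ is the nonzero element of $H_d(X^j_B)\cong H_0(F^j)=\FF$, which $\lambda_*$ sends to $1\in H_d(B)$. Summing over $j$, the degree of $\mu$ is $\ell$ modulo $2$, that is, $m_x$.
\end{proof}

We can now prove the first part of Lemma \ref{parity}. Choose a finite set $G_0\subseteq G$ such that every unit vector of $\R^d$ is at distance less than $1/4$ from $G_0$. For each $w_0\in G_0$, choose $\sigma<1/4$ as above. Let $r_x>0$ be a rational number such that Proposition \ref{sheets} holds for all these choices whenever $r<r_x$. Given $v$ with $\norm{v}=r\in(0,r_x)$, pick $w_0\in G_0$ within $1/4$ of $v/r$. The ball $D=B(rw_0,r\sigma)$ lies in $B(v,r/2)$ and has the required properties.

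For the second part, choose $x$ with $d(x)=d$, again placed at the origin. As $G$ is open and dense, there is $w_0\neq0$ such that both $w_0$ and $-w_0$ lie in $G$. Let $\beta:\R^d\to\R^{d-1}$ be linear with kernel $\R w_0$. By minimality of $d(x)$, the map $\beta\lambda$ is not adapted at $0$. So there are points $z_i\in K\setminus\{0\}$ tending to $0$ with
$$\norm{\beta\lambda z_i}=o(\norm{z_i})=o(\norm{\lambda z_i}).$$
Set $r_i=\norm{\lambda z_i}/\norm{w_0}$. After passing to a subsequence and possibly replacing $w_0$ by $-w_0$, we have $\lambda z_i/r_i\to w_0$. With $\sigma$ chosen for this $w_0$, the set $W_x(B(r_iw_0,r_i\sigma))$ contains $z_i$ for large $i$. The last assertion of Proposition \ref{sheets} then provides a nonzero cycle. \qed

\subsection{Proof of Lemma \ref{gluing}}

Call $(\lambda_x,M_x,m_x,r_x)$ the \emph{type} of $x\in K$. There are only countably many types, so Baire's theorem supplies the uniformity that we did not assume.

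\begin{prop}\label{box}
Let $S$ be a nonempty locally closed subset of $K$. There is a point $x\in S$ such that, for $\lambda=\lambda_x$ and every small enough open ball $V$ centered at $\lambda x$, the set $N=W_x(V)$ has the following properties.
\begin{enumerate}
\item The map $\lambda:N\to V$ is proper.
\item The points $y\in S\cap N$ of the same type as $x$ are dense in $S\cap N$, and each of them satisfies $W_y(V)=N$.
\item Each $y\in S\cap N$ is the only point of $N$ above $\lambda y$.
\end{enumerate}
These sets $N$ form a basis of open neighborhoods of $x$ in $K$.
\end{prop}

\begin{proof}
The space $S$ is locally compact. By Baire's theorem, the points of some type are dense in a nonempty open subset $S_0$ of $S$. Let $x\in S_0$ have this type, and write $M=M_x$. Take $0<\rho<1/(3M)$ so small that $\overline{B(x,\rho)}\subseteq\Omega$ and $S\cap B(x,\rho)\subseteq S_0$, and let $V=B(\lambda x,\rho/M)$.

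By \eqref{cone}, $N\subseteq B(x,\rho)$. This gives the last sentence of the statement and the density claim. It also shows that $N$ is the part of the compact set $K\cap\overline{B(x,\rho)}$ lying above $V$, which gives properness.

Let $y\in S\cap N$ have the type of $x$. Then $N\subseteq B(y,2\rho)$, so $N\subseteq W_y(V)$. Conversely, if $z\in W_y(V)$, then \eqref{cone} at $y$ gives $\norm{z-y}<2\rho$. Thus $\norm{z-x}<3\rho<1/M$ and $z\in N$. Finally, $\norm{z-y}\leq M\norm{\lambda(z-y)}$ for all such $y$ and all $z\in N$. By density, this inequality extends to every $y\in S\cap N$, which proves the third property.
\end{proof}

\begin{prop}\label{unique}
An open subset $U$ of $K$ carries at most one full cycle.
\end{prop}

\begin{proof}
Suppose that $\mu$ and $\mu'$ are distinct full cycles on $U$, and let $S$ be the support of $\xi=\mu-\mu'$. Apply Proposition \ref{box} to $S$, with $N\subseteq U$. The class $\xi|_N$ is nonzero because $x\in S$, and it comes from a class in $H_d(S\cap N)$. The map $\lambda$ is proper and injective on $S\cap N$, so it is a homeomorphism onto a closed subset $\Lambda$ of $V$. The map $H_d(\Lambda)\to H_d(V)$ is injective, because $H_{d+1}(V\setminus\Lambda)=0$. Hence $\lambda_*(\xi|_N)\neq0$.

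On the other hand, $\lambda_*(\mu|_N)$ and $\lambda_*(\mu'|_N)$ are constant functions on $V$. By Lemma \ref{parity}, both equal $m_x$ on some ball $D\subseteq V$. So $\lambda_*(\xi|_N)=0$, a contradiction.
\end{proof}

It remains to prove existence. The restriction of a full cycle to an open set is full. Conversely, a cycle that is full near each point is full. Indeed, if an open set $O$ carries a nonzero cycle, then so does every open neighborhood in $O$ of a point in the support of that cycle.

Let $\Sigma$ be the set of points of $K$ having no open neighborhood that carries a full cycle. It is closed in $K$. By Proposition \ref{unique} and Fact \ref{sheaf}, the local full cycles glue to a full cycle $\mu$ on $K\setminus\Sigma$. We must show that $\Sigma$ is empty.

Suppose it is not, and apply Proposition \ref{box} to $S=\Sigma$, with $V$ of diameter less than $r_x$. The set $\Lambda=\lambda(\Sigma\cap N)$ is closed in $V$, its preimage in $N$ is exactly $\Sigma\cap N$, and $\lambda:\Sigma\cap N\to\Lambda$ is a homeomorphism. In particular, $\lambda:N\setminus\Sigma\to V\setminus\Lambda$ is proper, and
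$$\theta=\lambda_*(\mu|_{N\setminus\Sigma})$$
is a locally constant function on $V\setminus\Lambda$. Let $V'$ be the ball with the same center as $V$ and half its radius, and let $N'=W_x(V')$.

\medskip
\noindent\emph{Step 1: $\theta=m_x$ on $V'\setminus\Lambda$.} Let $v\in V'\setminus\Lambda$ and $\delta=\dist(v,\Lambda)>0$. The center of $V$ belongs to $\Lambda$, so $B(v,\delta)\subseteq V\setminus\Lambda$. By density, there is $y\in\Sigma\cap N$ of the same type as $x$ such that $r=\norm{v-\lambda y}<2\delta$. We have $0<r<r_x=r_y$, so Lemma \ref{parity} at $y$ provides a ball $D\subseteq B(v,r/2)\subseteq B(v,\delta)$. The set $W_y(D)=N\cap\lambda^{-1}(D)$ avoids $\Sigma$, and $\mu$ is full on it. Hence $\theta=m_y=m_x$ on $D$. Since $\theta$ is constant on $B(v,\delta)$, we get $\theta(v)=m_x$.

\medskip
\noindent\emph{Step 2: $\mu|_{N'\setminus\Sigma}$ extends to a cycle $\bar\mu$ on $N'$.} The map $\lambda$ induces a commutative diagram with exact rows
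$$\begin{array}{ccccc}
H_d(N')&\longrightarrow&H_d(N'\setminus\Sigma)&\xrightarrow{\ \partial\ }&H_{d-1}(N'\cap\Sigma)\\[3pt]
\big\downarrow&&\big\downarrow&&\big\downarrow\\[3pt]
H_d(V')&\longrightarrow&H_d(V'\setminus\Lambda)&\xrightarrow{\ \partial\ }&H_{d-1}(V'\cap\Lambda),
\end{array}$$
in which the right vertical arrow is an isomorphism. By Step 1, $\theta|_{V'\setminus\Lambda}$ is the restriction of a class on $V'$, so its boundary vanishes. Therefore $\partial(\mu|_{N'\setminus\Sigma})=0$, and exactness gives $\bar\mu$.

\medskip
\noindent\emph{Step 3: $\bar\mu$ is full.} First, $\Lambda$ contains no open ball $D$. Otherwise $N\cap\lambda^{-1}(D)$ would be an open subset of $K$, contained in $\Sigma$ and homeomorphic to $D$. The constant function $1\in H_d(D)$ would give a full cycle on it, contrary to the definition of $\Sigma$. A subset of $\R^d$ with empty interior has dimension at most $d-1$ \cite[Chapter IV]{HW}, so $\dim(\Sigma\cap N)\leq d-1$.

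Now let $O\subseteq N'$ be open with $H_d(O)\neq0$. Since $H_d(O\cap\Sigma)=0$, the restriction $H_d(O)\to H_d(O\setminus\Sigma)$ is injective, and $H_d(O\setminus\Sigma)\neq0$. As $\mu$ is full, it is nonzero on $O\setminus\Sigma$. Hence $\bar\mu|_O\neq0$.

\medskip
We have found a full cycle on the neighborhood $N'$ of the point $x\in\Sigma$, which is absurd. So $\Sigma$ is empty. \qed

\section{Additional results under weaker global assumptions}\label{additional}

The global inequality served only to make $K$ contractible, and a much weaker one is enough for that. One minimizer may also be exempted from the local assumptions. In this section, a minimizer of $f$ is called admissible if it is an admissible zero of $f-\inf f$.

\begin{theorem}\label{general}
Let $f\in C^1(\R^n)$ be bounded below. Suppose that $\norm{\nabla f}\geq\alpha(f-\inf f)$ outside $\argmin(f)$, where $\alpha:(0,\infty)\to(0,\infty)$ is continuous and $1/\alpha$ is integrable near $0$. If $\argmin(f)$ is bounded and all its points, with at most one exception, are admissible, then $f$ has exactly one minimizer.
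\end{theorem}

\begin{proof}
By Proposition \ref{flow}, the compact set $K=\argmin(f)$ is nonempty and contractible. Choose $x_0\in K$ such that all other points of $K$ are admissible. The exact sequence of Fact \ref{functorial} gives $H_k(K\setminus\{x_0\})=0$ for every $k$. By Theorem \ref{class}, applied on $\Omega=\R^n\setminus\{x_0\}$, the set $K\setminus\{x_0\}$ must be empty.
\end{proof}

The functions on $\R^n$ studied in \cite{Sontag} are those where $f$ is $C^\infty$ and $\alpha(s)\geq c\sqrt{s}$ for small $s$. Two exceptional points cannot be allowed, as $\dist(\cdot,[0,1])^2$ on $\R$ shows.

\begin{corollary}\label{invex}
Let $f\in C^1(\R^n)$ be coercive, with no critical points other than its global minimizers. If these are all admissible, then there is only one. This applies in particular when $f$ is $C^\infty$ and satisfies, near each minimizer, a Łojasiewicz inequality of some order.
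\end{corollary}

\begin{proof}
Normalize $\inf f=0$. Cover the compact set $K$ by finitely many open sets on which $f\leq1$ and a Łojasiewicz inequality holds. With the largest order $p$ and the smallest constant $c$, inequality \eqref{Lp} holds on their union. By coercivity, this union contains $\{f\leq s_0\}$ for some $s_0>0$. On each compact set $\{s_0\leq f\leq s\}$, the function $\norm{\nabla f}$ is bounded below by a positive constant. Hence Theorem \ref{general} applies, with a function $\alpha$ that is a multiple of $s^{1-1/p}$ near $0$.
\end{proof}

\begin{remark}
Theorems \ref{main} and \ref{general} also hold on a contractible complete Riemannian manifold, which is the setting of \cite{BCR,Sontag}. Proposition \ref{flow} is proved in the same way with the Riemannian distance. Admissibility and the number $d(x)$ do not depend on the choice of a smooth chart. The first part of Lemma \ref{parity} and Lemma \ref{gluing} use only that $d(x)\leq d\leq n$ for all $x$. They therefore give a full cycle in each chart, with $d$ the maximum of $d(x)$ over the whole zero set. These cycles glue by Proposition \ref{unique}, and the result is nonzero near a point where $d(x)=d$.
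\end{remark}

\section{Powers of distance functions and sharpness}

The following example shows that the regularity in Theorem \ref{main} cannot be lowered.

\begin{lemma}\label{example}
Let $p>1$, let $F$ be the closed unit ball of $\R^n$, and let $f=\dist(\cdot,F)^p$. Then $f$ satisfies \eqref{Lp}, $\argmin(f)=F$, and $f(x+h)=O(\norm{h}^p)$ at every minimizer $x$. Moreover, $f\in C^k$ for all integers $k<p$, and $f\in C^{k,\gamma}_{loc}$ whenever $0<\gamma\leq1$ and $k+\gamma\leq p$.
\end{lemma}

\begin{proof}
We have $f(x)=\max(\norm{x}-1,0)^p$, so $\norm{\nabla f}=pf^{1-1/p}$. For $x\in F$, we have $0\leq f(x+h)\leq\norm{h}^p$. The function $f$ vanishes near the origin and the norm is smooth elsewhere. So $f$ inherits the regularity of $t\mapsto\max(t,0)^p$, whose $k$-th derivative, for $k<p$, is a multiple of $\max(t,0)^{p-k}$.
\end{proof}

Thus Theorem \ref{main} fails for every $p$ and every $n$ if the remainder $o(\norm{h}^p)$ is replaced by $O(\norm{h}^p)$. In particular, Taylor expansions of all orders less than $p$ do not suffice.

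\begin{proof}[Proof of Theorem \ref{threshold}]
Taylor's formula has remainder $o(\norm{h}^k)$ for a $C^k$ function, and remainder $O(\norm{h}^{k+\gamma})$ for a $C^{k,\gamma}_{loc}$ function. These remainders are $o(\norm{h}^p)$ when $k\geq p$ and when $k+\gamma>p$, respectively, and Theorem \ref{main} then applies. In all remaining cases, Lemma \ref{example} provides a counterexample.
\end{proof}

\end{document}
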